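# Which *Infinite* Groups Can Permutation-Diagonal RNNs Track?

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation-diagonal (PD) and diagonal-plus-low-rank (DPLR) linear RNNs can both track every finite group. Merrill et al. (2026) separate the two families under the assumption $\mathsf{NC}^1\ne\mathsf{PNC}^1$. We ask which infinite groups PD networks can track, and the answer gives a separation that needs no conjecture. We prove that if a PD network recognizes the word problem of a group, then the group is virtually solvable. This holds at every depth and width, with complex weights, exact arithmetic, and all the usual nonlinearities between layers. For finitely generated complex matrix groups, the converse holds too. It follows that no PD network solves the matrix product problem of Merrill et al., and that a single DeltaNet head of dimension two recognizes a language beyond all PD networks. In dimension three the separation holds with an almost maximal margin. Our bound is also sharp in depth: the free solvable group of derived length $k$ requires exactly $\lceil k/2\rceil$ layers.

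## 1 Introduction

The transition matrices of a linear RNN (LRNN) determine both its cost and the state it can track. Diagonal transitions are cheap but confined to $\mathsf{TC}^0$ (Merrill et al., 2024). Two richer families have been proposed in response: PD transitions (Terzić et al., 2025), and DPLR transitions as in DeltaNet and RWKV-7. Both can simulate every finite automaton, so finite state tracking cannot tell them apart.

Merrill et al. (2026) distinguish them through circuit complexity. They place PD LRNNs in $\mathsf{NC}^1$ and show that DPLR LRNNs solve a $\mathsf{PNC}^1$-complete problem. However, these classes differ in circuit depth by at most a factor of $O(\log^* n)$, and they may be equal. Would the difference between the architectures then disappear?

We show that it would not. Our main result is that a PD LRNN can recognize the word problem of a group only if the group has a solvable subgroup of finite index (Theorem 1 and Corollary 1). The network only has to output one bit, and we assume nothing about how its state represents the group. Table 1 summarizes the resulting picture.

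| Finitely generated group | PD layers for the word problem | Reference |
|---|---|---|
| Finite | 1 suffices | Terzić et al. (2025) |
| Virtually solvable, in $\mathrm{GL}_m(\mathbb C)$ | $m+1$ suffice | Theorem 4 |
| Free solvable of derived length $k$ | exactly $\lceil k/2\rceil$ | Theorem 5 |
| Not virtually solvable | no number suffices | Corollary 1 |

*Table 1: Main results. The last row includes the free group of rank two, which one DPLR layer can track.*

As consequences, PD LRNNs cannot solve the $\mathsf{PNC}^1$-complete problem of Merrill et al. (Theorem 2), and they cannot even approximate a single DeltaNet head (Theorem 3). This does not separate the circuit classes, since PD LRNNs need not recognize all of $\mathsf{NC}^1$.

The closest unconditional results concern finite groups. Shakerinava et al. (2026) show that finite-precision complex diagonal networks track exactly the solvable ones. Shikder et al. (2026) prove a solvability bound when the lower layers take finitely many values. They also identify the obstacle to removing that assumption: solvable groups can contain free monoids. The Orbit paper (2027) treats continuous stacks by passing to a finite cascade, and Jia (2026) uses o-minimality in obstructions to finite group tracking. Heo et al. (2026) relate depth to Lie-algebraic solvability. An obstruction based on a finite group cannot apply to the PD family, which tracks all of them.

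Our results also continue the classification of groups by the machines that recognize their word problems. Finite automata give the finite groups (Anisimov, 1971), pushdown automata the virtually free groups (Muller & Schupp, 1983), and blind counter automata the virtually abelian groups (Elder et al., 2008).

## 2 Preliminaries

### 2.1 Arithmetic

We use exact arithmetic and identify $\mathbb C$ with $\mathbb R^2$. Some restriction on nonlinearities is then necessary. One diagonal coordinate can store the whole input in its digits, after which an unrestricted readout could recognize any language.

**Definition 1 (Tame).** Fix an o-minimal expansion of the real field that includes $\exp$. A set or function is *tame* if it is definable there, with real parameters.

One such structure contains the field operations, $\max$, $\exp$, $\log$, square roots, the error function, and sine and cosine on bounded intervals (van den Dries & Miller, 1994; Speissegger, 1999). Thus ReLU, GELU, sigmoid, softmax, hardmax, layer normalization and exact zero tests are all allowed. Our impossibility proofs use only two facts (Laskowski, 1992; van den Dries, 1998, Chapters 1 and 5):

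- **(T1)** Anything first-order definable from tame sets and the field operations is tame.
- **(T2)** If $U\subseteq\mathbb R^m\times\mathbb R^n$ is tame, then the family of sets $\{v:(z,v)\in U\}$, indexed by $z\in\mathbb R^m$, has finite VC dimension.

### 2.2 Multilayer PD LRNNs

A complex matrix is *PD* if each column has at most one nonzero entry. Equivalently, it is a column one-hot matrix times a diagonal matrix.

**Definition 2 (PD LRNN).** A PD LRNN with $L$ layers and width $d$ over a finite alphabet $\Sigma$ has states $z=(h^1,\dots,h^L)\in(\mathbb C^d)^L$ and an initial state $z_0$. A letter $a$ updates all layers simultaneously by
$$h^\ell\leftarrow A_\ell(a,h^1,\dots,h^{\ell-1})\,h^\ell+b_\ell(a,h^1,\dots,h^{\ell-1}),\tag{1}$$
where $A_\ell$ and $b_\ell$ are tame and $A_\ell$ takes PD values. Acceptance of a nonempty word is a tame condition on its last letter and the state before that letter.

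We write $z\cdot w$ for the state reached from $z$ on reading $w$. The updated lower layers are tame functions of the arguments in (1), so a layer may depend on them as well. The definition therefore absorbs residual connections and feedforward sublayers. Multiple heads and matrix-valued states correspond to block-diagonal PD matrices, and the beginning-of-sequence token sets $z_0$.

This covers the PD architecture of Merrill et al. (2026) when its functions are evaluated exactly. Their length-dependent truncations of $\exp$ and $\sqrt{\cdot}$ are outside our model.

Two observations will be useful. First, for each nonempty word $v$, the set $U_v$ of states from which $v$ leads to acceptance is tame. Second, PD matrices are closed under products, so reading a fixed word is again an update of the form (1). We may therefore treat fixed words as letters.

### 2.3 Groups and Word Problems

Let $\eta:\Sigma^*\to G$ be a monoid morphism onto a group. The *word problem* of $G$ is the language $\eta^{-1}(1)$.

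Write $G'$ for the commutator subgroup, and put $G^{(0)}=G$ and $G^{(k+1)}=(G^{(k)})'$. The group is *solvable* if some $G^{(k)}$ is trivial, and *virtually solvable* if it has a solvable subgroup of finite index. We use two classical facts about finitely generated $G\le\mathrm{GL}_m(\mathbb C)$:

- If $G$ is virtually solvable, then some finite-index subgroup is upper triangular in a suitable basis (Mal'cev; see Wehrfritz, 1973).
- Otherwise, $G$ contains a nonabelian free group (Tits, 1972).

## 3 Limits of PD LRNNs on Infinite Groups

We show that each layer can remove one finite-index step and two commutator steps from a group. The network confuses whatever remains with the identity.

**Theorem 1 (PD Upper Bound).** Let $\eta:\Sigma^*\to G$ be a morphism onto a group, and consider a PD LRNN over $\Sigma$ with $L$ layers and width $d$. There are subgroups
$$G=G_0\ge K_1\ge G_1\ge\dots\ge K_L\ge G_L,\qquad [G_{\ell-1}:K_\ell]\le(d+1)^d,\qquad G_\ell=K_\ell'',$$
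with the following property. For every $g\in G_L$ and every tame set $U$ of states, there are words $w,w'$ such that
$$\eta(w)=1,\qquad\eta(w')=g,\qquad z_0\cdot w\in U\iff z_0\cdot w'\in U.$$

*Proof sketch.* The difficulty is that $G$ does not act on the states. Reading $aa^{-1}$ need not restore the state, and distinct words may always reach distinct states. We therefore replace words by limits of words, and states by the collections of tame properties they satisfy. The limits contain a group that maps onto $G$ and does act on these collections.

We then split a PD layer into a finite routing pattern, a multiplicative register and an additive register. On a subgroup that the lower components cannot detect, a register behaves like a sum of contributions, one for each input position. If a tame test of that sum detected a commutator, it would have infinite VC dimension. The full proof is in Appendix A. ∎

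**Lemma 1.** In Theorem 1, if $G_L$ is virtually solvable, then so is $G$.

*Proof.* Virtual solvability passes up from finite-index subgroups, so it suffices to pass from $K'$ to $K$. Suppose $K'$ is virtually solvable. Its largest solvable normal subgroup $R$ has finite index in $K'$ and is characteristic, hence normal in $K$. In $K/R$, the centralizer $Z$ of the finite normal subgroup $K'/R$ has finite index. Since $Z'\le K'/R$, the group $Z'$ is central in $Z$. So $Z$ and its preimage in $K$ are solvable. ∎

**Corollary 1 (Word Problems).** If a PD LRNN recognizes the word problem of $G$, then $G_L=1$ and $G$ is virtually solvable.

*Proof.* Choose a nonempty word $v$ with $\eta(v)=1$. Then $z_0\cdot w\in U_v$ exactly when $\eta(w)=1$. Theorem 1 gives $G_L=1$, and Lemma 1 applies. ∎

The obstruction extends to arbitrary languages. Recall that the syntactic monoid of a language identifies two words when no prefix and suffix distinguish them (proof in Appendix B).

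**Corollary 2 (General Languages).** The syntactic monoid of a language recognized by a PD LRNN contains no nonabelian free group.

## 4 Unconditional Differences Between PD and DPLR

The matrices $\left(\begin{smallmatrix}1&\pm2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\ \pm2&1\end{smallmatrix}\right)$ generate a free group of rank two, and each is the identity plus a matrix of rank one. One DPLR layer can therefore recognize that word problem, while no PD LRNN can. We now turn to the specific task and architecture studied by Merrill et al. (2026).

### 4.1 PD LRNNs Cannot Decide the Sign of a Matrix Product

Their task presents $3\times3$ matrices over $\{-1,0,1\}$, one entry at a time, and asks whether the top-left entry of the product is positive. They solve it with four layers of DeltaNet or RWKV-7. Their experiments use a variant that asks whether the entry is zero.

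**Lemma 2.** In Theorem 1, if $G\le\mathrm{SL}_2(\mathbb R)$ is not virtually solvable, then some $g\in G_L$ has $g_{12}>0$.

*Proof.* By Lemma 1, $G_L$ is not solvable, so it is not lower triangular. Take $g\in G_L$ with $g_{12}\ne0$. Since $(g^{-1})_{12}=-g_{12}$, either $g$ or its inverse works. ∎

**Theorem 2 (Matrix Products).** No PD LRNN solves the positivity version or the zero version of iterated $3\times3$ matrix multiplication.

*Proof.* Treat as letters the encodings of $\operatorname{diag}(M,1)$, where $M$ is one of $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\ \pm1&1\end{smallmatrix}\right)$. These generate $\mathrm{SL}_2(\mathbb Z)$, which contains the free group above.

Let $v$ encode $\operatorname{diag}(J,1)$ with $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. On input $wv$, the top-left entry of the product is $\eta(w)_{12}$. Apply Theorem 1 to $U_v$ and the element from Lemma 2. The network gives the same answer on two inputs, one with entry zero and one with a positive entry. ∎

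### 4.2 One DeltaNet Head Is Beyond Every PD LRNN

A DeltaNet head computes
$$S_t=S_{t-1}(I-\beta_tk_tk_t^\top)+\beta_tv_tk_t^\top.$$
We let the beginning-of-sequence token write $e_1e_1^\top$, and set $v_t=0$ afterwards. All keys below are rational unit vectors. Part (a) uses the original range $0<\beta<1$. Part (b) uses reflections, as in Grazzi et al. (2025).

**Theorem 3 (One Head).**

(a) A DeltaNet head of dimension two with $\beta=3/4$ recognizes a language that no PD LRNN recognizes.

(b) A DeltaNet head of dimension three with $\beta=2$ computes a score $f:\Sigma^*\to[-1,1]$ with the following property. For every PD LRNN and every $\epsilon>0$, the PD LRNN gives the same answer on some word of score $1$ and some word of score below $-1+\epsilon$.

*Proof.* (a) Use four letters with keys $(1,0)$, $(0,1)$, $\frac15(3,4)$ and $\frac15(-4,3)$. Accept when $(S_t)_{12}>0$. For a letter with key $k$, put $\eta(k)=2(I-\frac34kk^\top)$. This matrix has determinant one, and perpendicular keys give inverse matrices. So $\eta$ maps onto a group $G\le\mathrm{SL}_2(\mathbb Q)$, and $(S_t)_{12}=2^{-t}\eta(w)_{12}$.

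Nonzero powers of the first and third matrices have no common eigenvector. Hence no finite-index subgroup of $G$ is triangularizable, and $G$ is not virtually solvable. Apply Lemma 2 and Theorem 1 to $U_v$, where $v$ consists of the first two letters.

(b) Use three letters with keys $(0,1,0)$, $\frac15(3,4,0)$ and $\frac15(0,4,3)$. Let $\eta$ send them to the reflections $R_i=I-2k_ik_i^\top$, which generate a group $G\le\mathrm O(3)$. The score is $f(w)=(S_t)_{11}=\eta(w)_{11}$.

The products $R_1R_2$ and $R_1R_3$ rotate about perpendicular axes through an angle $\theta$ with $2\cos\theta=14/25$. This number is not an algebraic integer, so both rotations have infinite order. The closure of $G$ thus contains all rotations about both axes, and hence contains $\mathrm{SO}(3)$.

This property passes to finite-index subgroups because $\mathrm{SO}(3)$ is connected. It passes to commutator subgroups because $\mathrm{SO}(3)'=\mathrm{SO}(3)$. So some $g\in G_L$ has $g_{11}<-1+\epsilon$. Apply Theorem 1 to $U_v$, where $v$ is one letter repeated twice. ∎

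In particular, no tame output of a PD LRNN approximates $f$ with uniform error below $1$, which is the error of the constant prediction $0$.

The DeltaNet head needs little precision here, because orthogonal transitions do not amplify earlier errors. Rounding its state to $\log_2n+O(1)$ fractional bits at each step keeps the error below $1/2$ on words of length $n$.

## 5 Tracking Groups with PD LRNNs

We next show that Theorem 1 is tight in two ways. Both constructions end with an exact zero test.

### 5.1 Virtual Solvability Suffices for Matrix Groups

**Theorem 4 (Matrix Groups).** For a finitely generated $G\le\mathrm{GL}_m(\mathbb C)$, the following are equivalent:

1. Some PD LRNN recognizes the word problem of $G$.
2. A PD LRNN with $m+1$ layers does so.
3. $G$ is virtually solvable.
4. $G$ contains no nonabelian free group.

*Proof.* By Corollary 1 and the Tits alternative, it remains to show that (3) implies (2). Choose a basis in which a finite-index subgroup $B$ is upper triangular. Choose right coset representatives $t_1=I,t_2,\dots,t_r$, and write $\eta(w)=Zt_s$ with $Z\in B$.

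On reading $a$, we have $t_s\eta(a)=Mt_{s'}$, where $s'$ and $M\in B$ depend only on $(s,a)$. The first layer stores $s$ as a one-hot vector and updates it by a permutation. Layer $j+1$ stores column $Z_j$ of $Z$. The update $Z\leftarrow ZM$ reads
$$Z_j\leftarrow M_{jj}Z_j+\sum_{i<j}M_{ij}Z_i,$$
which has the form (1). Accept when $s=1$ and $Z=I$. ∎

### 5.2 Each Layer Is Worth Exactly Two Commutator Steps

Let $F$ be a free group of finite rank at least two, with its basis elements and their inverses as letters. The *free solvable group* of derived length $k\ge1$ is $F/F^{(k)}$.

**Theorem 5 (Exact Depth).** The least number of layers in a PD LRNN recognizing the word problem of $F/F^{(k)}$ is $\lceil k/2\rceil$. It is attained with width two and positive scalar transitions.

*Proof sketch.* If the lower layers track $F/N$, they know which edge of its Cayley graph each letter crosses. Multiplying suitable edge weights records the net number of crossings of every edge, which identifies the word in $F/N'$. The bias term of the same layer repeats this construction and reaches $F/N''$. For the lower bound, we show that finite-index steps cannot shorten the derived series of a free solvable group. The full proof is in Appendix C. ∎

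## 6 Conclusion

PD and DPLR LRNNs track the same finite groups, but differ on infinite ones. Among finitely generated complex matrix groups, PD LRNNs fail exactly when a nonabelian free subgroup is present. The difference that Merrill et al. (2026) found through circuit classes therefore holds in exact arithmetic whether or not those classes coincide.

Our argument concerns a fixed network on inputs of all lengths, and it gives no estimate of the length at which errors first appear. It does not cover softmax attention across positions or length-dependent rounding. We also leave open which virtually solvable groups are recognizable beyond the families in Theorems 4 and 5.

## A Proof of the PD Upper Bound

Sections A.1 and A.2 adapt standard tools: the enveloping semigroup of Ellis (1969) and its action on types (cf. Newelski, 2009). The core of the proof is Lemma 4. Its last step encodes set intersection by commutators, a device from the communication complexity of finite monoids (see Tesson & Thérien, 2005).

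### A.1 Limits of Words

Let $\mathcal S$ be the space of ultrafilters on $\Sigma^*$, with words identified with principal ultrafilters. For $s\in\mathcal S$, a property holds *for $s$-most $w$* if the set of words having it belongs to $s$. Define a product by
$$W\in ss'\iff\text{for $s'$-most }w',\ \text{for $s$-most }w,\quad ww'\in W.$$
Then $\mathcal S$ is a compact Hausdorff semigroup in which each map $s'\mapsto ss'$ is continuous. Every nonempty closed subsemigroup $\mathcal S_1$ therefore contains an idempotent $u$ such that $u\mathcal S_1u$ is a group (Hindman & Strauss, 2012, Theorem 1.59 and Corollary 2.6, with left and right exchanged).

Fix such a $u$ for $\mathcal S_1=\{s:\eta^{-1}(1)\in s\}$. Write $\eta(s)=g$ when $\eta^{-1}(g)\in s$. Let $\Gamma$ be the set of $s\in u\mathcal Su$ for which $\eta(s)$ is defined.

**Lemma 3.** $\Gamma$ is a group with identity $u$, and $\eta:\Gamma\to G$ is a surjective homomorphism.

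*Proof.* By the definition of the product, $\Gamma$ is a monoid with identity $u$, and $\eta$ is multiplicative. It is onto because $\eta(uwu)=\eta(w)$. Given $s\in\Gamma$, choose $s'\in\Gamma$ with $\eta(s')=\eta(s)^{-1}$. Both $ss'$ and $s's$ lie in the group $u\mathcal S_1u$, so $s$ has a right inverse and a left inverse. ∎

### A.2 Types

A *system* is a tame set $X$ with a tame map $x\mapsto x\cdot a$ for each letter. A *parameter space* $T$ is a product, possibly infinite, of nonempty tame sets. Words act on $T\times X$ and leave the parameters unchanged. A subset of $T\times X$ is tame if it depends on finitely many factors and is tame in those.

A *type* on $T\times X$ is an ultrafilter in the Boolean algebra of tame subsets. Any finitely many members of a type have a common point. Conversely, every family of tame sets with this property extends to a type.

If a map $f$ pulls tame sets back to tame sets, the *image* of a type $q$ is $f(q)=\{U:f^{-1}(U)\in q\}$. This defines $qw$ for a word $w$. For $s\in\mathcal S$, define the type
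$$qs=\{U:U\in qw\text{ for $s$-most }w\}.$$
Unfolding the definitions gives $(qs)s'=q(ss')$. If $f$ commutes with all letters, then $f(qs)=f(q)s$.

Call $q$ *anchored* if $qu=q$. The group $\Gamma$ acts on the anchored types, and we write $\operatorname{Stab}(q)$ for the stabilizer. If $q$ is anchored and $f$ commutes with all letters, then $f(q)$ is anchored and $\operatorname{Stab}(q)\le\operatorname{Stab}(f(q))$.

### A.3 One Abelian Register

Let $Y$ be an abelian group, written additively, whose underlying set and operation are tame. Consider a system $X\times C\times Y$ in which $X$ evolves as a system of its own. A word $w$ is *additive at $x$* if
$$(x,c,y)\cdot w=\bigl(x\cdot w,\ \varphi_w(x),\ y+\psi_w(x,c)\bigr)\quad\text{for all }c,y.$$
That is, $w$ overwrites $c$ and shifts $y$ by an amount independent of $y$. By (T1), the set of such $x$ is tame, and $\varphi_w$ is tame on it.

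**Lemma 4 (Abelian Step).** Let $q$ be an anchored type on $T\times X\times C\times Y$, with image $p$ on $T\times X$. Suppose that for every $\gamma\in\operatorname{Stab}(p)$ and $\gamma$-most $w$, the condition "$w$ is additive at $x$" belongs to $p$. Then there are a parameter space $T^*$ and an anchored type $p^*$ on $T^*\times X$ such that
$$\operatorname{Stab}(p^*)'\le\operatorname{Stab}(q).$$

*Proof.* An *extension* of $q$ is a type, possibly with additional parameters, whose image on forgetting those parameters is $q$. Its *base* is its image on forgetting $c$ and $y$. An element of $\Gamma$ that fixes the base of an extension also fixes $p$.

**Step 1: two consequences of additivity.**

(i) *If $r$ is an anchored extension and $\gamma\in\Gamma$ fixes its base, then $r$ and $r\gamma$ have the same image on forgetting $y$.*

Let $r_1$ be any type with the same base as $r$. For $\gamma$-most $w$, the image of $r_1w$ on forgetting $y$ is the image of that base under $(t,x)\mapsto(t,x\cdot w,\varphi_w(x))$. So the image of $r_1\gamma$ on forgetting $y$ does not depend on $r_1$. Taking $r_1=r$ and $r_1=r\gamma^{-1}$ proves (i).

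(ii) *Let $f$ add a $Y$-valued parameter, or zero, to $y$ and then forget some parameters. For every extension $r$ and every $\gamma\in\operatorname{Stab}(p)$, we have $f(r\gamma)=f(r)\gamma$.*

The map $f$ commutes with $w$ wherever $w$ is additive. Hence $f(rw)=f(r)w$ for $\gamma$-most $w$, which proves (ii).

**Step 2: record the action in new parameters.** We build anchored extensions $q_0=q,q_1,q_2,\dots$ of $q$. Let $p_j$ be the base of $q_j$, and put $H_j=\operatorname{Stab}(p_j)$.

Given $q_{j-1}$, introduce a parameter $\delta_{j,\gamma}\in Y$ for each $\gamma\in H_{j-1}\setminus\{u\}$, and set $\delta_{j,u}=0$. Let $f_{j,\gamma}$ add $\delta_{j,\gamma}$ to $y$ and then forget all the new parameters. We claim that some type $r$ satisfies
$$f_{j,\gamma}(r)=q_{j-1}\gamma\quad\text{for all }\gamma\in H_{j-1}.$$

Take finitely many elements $\gamma$, including $u$, and a set $U_\gamma\in q_{j-1}\gamma$ for each. The projections of these sets along $y$ are tame. By (i), they belong to one type, so they share a point $(t,x,c)$. Choose $y_\gamma$ with $(t,x,c,y_\gamma)\in U_\gamma$. Setting $y=y_u$ and $\delta_{j,\gamma}=y_\gamma-y_u$ gives a point in all the sets $f_{j,\gamma}^{-1}(U_\gamma)$. The family of all such preimages therefore extends to a type $r$, proving the claim.

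The case $\gamma=u$ shows that $r$ is an extension. Put $q_j=ru$, which is anchored. By (ii),
$$f_{j,\gamma}(q_j)=q_{j-1}\gamma\quad\text{for all }\gamma\in H_{j-1}.\tag{2}$$
In particular, $q_j$ extends $q_{j-1}$.

Every tame set involves finitely many parameters, so the $p_j$ combine into one anchored type $p^*$ on the product of $X$ with all the parameter spaces. Its stabilizer is $H=\bigcap_jH_j$.

**Step 3: products become sums.** For $\gamma,s\in H$, (2) and (ii) give $f_{j,\gamma}(q_js)=q_{j-1}\gamma s$. Given $\gamma_1,\dots,\gamma_m\in H$, apply this for $j=m,m-1,\dots,1$. We find that the image of $q_m$ under
$$(t,\delta,x,c,y)\longmapsto\Bigl(t,x,c,\ y+\sum_{j=1}^m\delta_{j,\gamma_j}\Bigr)\tag{3}$$
is $q\gamma_1\cdots\gamma_m$. Here $t\in T$ denotes the original parameters.

**Step 4: commutators fix $q$.** Let $\alpha,\beta\in H$ and $\kappa=\alpha\beta\alpha^{-1}\beta^{-1}$. Suppose $q\kappa\ne q$, and choose a tame set $U$ that belongs to $q\kappa$ but not to $q$. Fix any $n$, and for $1\le i\le n$ put
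$$\xi_i=\delta_{4i-3,\alpha}+\delta_{4i-1,\alpha^{-1}},\qquad \xi'_i=\delta_{4i-2,\beta}+\delta_{4i,\beta^{-1}}.$$

Take $E\subseteq\{1,\dots,n\}$ and $1\le i\le n$. Form a sequence $\gamma_1,\dots,\gamma_{4n}$ in $n$ blocks of four. Put $\alpha,\alpha^{-1}$ in the first and third places of each block indexed by $E$. Put $\beta,\beta^{-1}$ in the second and fourth places of block $i$. Put $u$ everywhere else.

The product of this sequence is $\kappa$ if $i\in E$, and $u$ otherwise. By Step 3, the type $q_{4n}$ contains the condition
$$\Bigl(t,x,c,\ y+\sum_{k\in E}\xi_k+\xi'_i\Bigr)\in U\iff i\in E.$$
There are finitely many pairs $(E,i)$, so a single point satisfies all these conditions. The values $\xi'_1,\dots,\xi'_n$ at that point are shattered by the tame family of sets
$$\{v\in Y:(t,x,c,y+v)\in U\},\quad\text{indexed by }(t,x,c,y).$$
This family does not depend on $n$, which contradicts (T2). So every commutator of $H$ fixes $q$, and $H'\le\operatorname{Stab}(q)$. ∎

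### A.4 One PD Layer

**Lemma 5 (Layer Step).** Extend a system $X$ by a layer $h\leftarrow A(a,x)h+b(a,x)$ on $\mathbb C^d$, with $A,b$ tame and $A$ taking PD values. Let $q$ be an anchored type on $T\times X\times\mathbb C^d$. Then there are an anchored type $p$ on some $T^*\times X$ and a subgroup $\Lambda\le\operatorname{Stab}(p)$ of index at most $(d+1)^d$ such that $\Lambda''\le\operatorname{Stab}(q)$.

*Proof.* For a PD matrix $A$, let $\pi(A)$ be the partial map on $\{1,\dots,d\}$ that sends $j$ to $i$ when $A_{ij}\ne0$. Then $\pi(A_1A_2)=\pi(A_1)\circ\pi(A_2)$. Let $\Pi$ be the set of all $(d+1)^d$ partial maps. Starting from $x$, a word $w$ acts on $h$ by $h\mapsto A_w(x)h+b_w(x)$, where $A_w(x)$ is PD.

**Step 1: add auxiliary state.** Adjoin $\sigma\in\Pi$ and $\zeta\in(\mathbb C^\times)^d$. On a letter with matrix $A=A(a,x)$, set $\sigma'=\pi(A)\circ\sigma$. Multiply $\zeta_j$ by $A_{\sigma'(j),\sigma(j)}$ if $\sigma'(j)$ is defined, and leave it unchanged otherwise.

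Let $q^\circ$ be $q$ with $\sigma=\mathrm{id}$ and $\zeta=(1,\dots,1)$ appended, and put $\hat q=q^\circ u$. This type is anchored and has image $q$, so $\operatorname{Stab}(\hat q)\le\operatorname{Stab}(q)$. Let $\hat p$ be its image on forgetting $h$. Since $\Pi$ is finite, $\hat p$ contains the condition $\sigma=e$ for a unique $e\in\Pi$.

**Step 2: identify the routing pattern.** Let $\gamma\in\operatorname{Stab}(\hat p)$. Then $q^\circ\gamma=q^\circ u\gamma=\hat q\gamma$ also contains $\sigma=e$. The type $q^\circ$ has $\sigma=\mathrm{id}$ and has the same image on $X$ as $\hat p$. Hence, for $\gamma$-most $w$, the type $\hat p$ contains the condition
$$\sigma=e\quad\text{and}\quad\pi(A_w(x))=e.\tag{4}$$
Under (4), reading $w$ changes $\sigma$ to $e\circ e$. Taking $\gamma=u$ gives $e\circ e=e$. So $e$ fixes its image $D$ pointwise.

**Step 3: the additive register.** Replace $h$ by the coordinates
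$$c=(h_j)_{j\notin D},\qquad y=(h_i/\zeta_i)_{i\in D}.$$
This is a tame bijective change of coordinates on the augmented system. Assume (4). The rows of $A_w$ outside $D$ vanish, so the new $c$ depends only on $x$ and $w$. For $i\in D$, put $\lambda_i=(A_w)_{ii}\ne0$. Reading $w$ gives
$$\zeta_i\leftarrow\lambda_i\zeta_i,\qquad h_i\leftarrow\lambda_ih_i+\sum_{j\notin D}(A_w)_{ij}h_j+(b_w)_i.$$
Thus $y_i$ is shifted by an amount independent of $y$, and $w$ is additive at $(x,\sigma,\zeta)$.

Apply Lemma 4 to $\hat q$ with $Y=\mathbb C^D$. It gives an anchored type $p_1$ on $X\times\Pi\times(\mathbb C^\times)^d$, with parameters, such that $\operatorname{Stab}(p_1)'\le\operatorname{Stab}(\hat q)$.

**Step 4: the multiplicative register.** Every word multiplies $\zeta$ by an element of $(\mathbb C^\times)^d$ that depends only on the word and $(x,\sigma)$. Apply Lemma 4 to $p_1$ with $Y=(\mathbb C^\times)^d$ and $C$ a point. It gives an anchored type $p_2$ on some $T^*\times X\times\Pi$ such that $\operatorname{Stab}(p_2)'\le\operatorname{Stab}(p_1)$.

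**Step 5: the finite part.** Let $p$ be the image of $p_2$ on $T^*\times X$, and put $\Lambda=\operatorname{Stab}(p_2)$. A type with image $p$ is determined by its value of $\sigma$. So the orbit of $p_2$ under $\operatorname{Stab}(p)$ has at most $|\Pi|$ elements, which bounds the index of $\Lambda$. Finally,
$$\Lambda''\le\operatorname{Stab}(p_1)'\le\operatorname{Stab}(\hat q)\le\operatorname{Stab}(q).\qquad∎$$

### A.5 Proof of Theorem 1

Let $r$ be the type consisting of the tame sets that contain $z_0$, and put $q^L=ru$. Apply Lemma 5 for $\ell=L,\dots,1$. This gives anchored types $q^{\ell-1}$ on the first $\ell-1$ layers, with parameters, and subgroups $\Lambda_\ell$ satisfying
$$[\operatorname{Stab}(q^{\ell-1}):\Lambda_\ell]\le(d+1)^d,\qquad\Lambda_\ell''\le\operatorname{Stab}(q^\ell).$$
The type $q^0$ involves only parameters, so its stabilizer is $\Gamma$.

Put $\Delta_0=\Gamma$ and $\Delta_\ell=(\Delta_{\ell-1}\cap\Lambda_\ell)''$. By induction, $\Delta_\ell\le\operatorname{Stab}(q^\ell)$. The groups
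$$K_\ell=\eta(\Delta_{\ell-1}\cap\Lambda_\ell),\qquad G_\ell=\eta(\Delta_\ell)$$
therefore form a chain of the stated kind.

Given $g\in G_L$, choose $\gamma\in\Delta_L$ with $\eta(\gamma)=g$. Then $r\gamma=ru\gamma=ru$. Replacing $U$ by its complement if necessary, assume that $U$ belongs to this type. Then $u$-most words $w$ satisfy $\eta(w)=1$ and $z_0\cdot w\in U$. Likewise, $\gamma$-most words $w'$ satisfy $\eta(w')=g$ and $z_0\cdot w'\in U$. Choose one word of each kind. ∎

## B Syntactic Monoids

*Proof of Corollary 2.* Suppose the syntactic monoid contains a free group $G$ of rank two, with identity $e$. Choose nonempty words representing its two generators and their inverses, and treat them as letters.

Put $m=((d+1)^d)!$ and $N_0=G$. Let $N_\ell$ be the second commutator subgroup of $\langle g^m:g\in N_{\ell-1}\rangle$. In a free group, nonzero powers of noncommuting elements do not commute. Also, the commutator subgroup of a nonabelian free group is nonabelian and free. Hence $N_L\ne\{e\}$.

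A subgroup of index at most $(d+1)^d$ contains all $m$-th powers. So $N_\ell\le G_\ell$ for every chain supplied by Theorem 1, whatever the initial state.

Choose $g\in N_L\setminus\{e\}$, and a prefix $v_0$ and suffix $v$ that distinguish $g$ from $e$. Since $ge=g$ and $ee=e$, we may assume that $v$ begins with a nonempty word representing $e$. With initial state $z_0\cdot v_0$, the set $U_v$ then separates all words with value $e$ in $G$ from all words with value $g$. This contradicts Theorem 1. ∎

## C Free Solvable Groups

This appendix proves Theorem 5.

### C.1 Lower Bound on Depth

Say that $H\le F$ has *level $j$* if it contains two elements of $F^{(j)}$ that are linearly independent in the free abelian group $F^{(j)}/F^{(j+1)}$. The group $F$ has level $0$.

**Lemma 6.** If $H$ has level $j$, then its finite-index subgroups have level $j$, and $H'$ has level $j+1$.

*Proof.* Let $x,y$ be the two elements. A finite-index subgroup contains nonzero powers of both, which proves the first claim.

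For the second, write $x,y$ in terms of finitely many basis elements of the free group $F^{(j)}$, say $n$. Substitution defines a smooth map $\mathrm{Aff}(\mathbb R)^n\to\mathrm{Aff}(\mathbb R)^2$. Its derivative at the identity is given by the exponent sums of $x$ and $y$, and is onto by independence. So its image contains a neighborhood of the identity.

There is therefore a homomorphism $\phi:F^{(j)}\to\mathrm{Aff}(\mathbb R)$ that sends $x$ to a dilation by an irrational number $\lambda$ and $y$ to a translation by some $\epsilon\ne0$. It sends $F^{(j+1)}$ into the translations and kills $F^{(j+2)}$.

The elements $\kappa=xyx^{-1}y^{-1}$ and $x\kappa x^{-1}$ lie in $H'\cap F^{(j+1)}$. Their images translate by $(\lambda-1)\epsilon$ and $\lambda(\lambda-1)\epsilon$, which are linearly independent over $\mathbb Q$. ∎

Apply Theorem 1 to $G=F/F^{(k)}$ and take preimages in $F$. By Lemma 6, the preimage of $G_L$ has level $2L$, so it is not contained in $F^{(2L+1)}$. If $k>2L$, then $G_L\ne1$. By Corollary 1, recognizing the word problem requires $L\ge\lceil k/2\rceil$.

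### C.2 Construction

Let $N$ be normal in $F$. The Cayley graph of $F/N$ has an edge $(g,a)$ from $g$ to $ga$ for each basis element $a$. A word traces a path from the identity. Its *flow* assigns to each edge the number of forward crossings minus the number of backward crossings.

Two words have the same flow if and only if they are equal in $F/N'$. This is the geometric form of the Magnus embedding (Magnus, 1939; Myasnikov et al., 2010).

Say that a network *tracks* $F/N$ if there is an injection $\iota:F/N\to\mathbb R$ such that some tame function of the state after $w$ always equals $\iota(wN)$. Such a network recognizes the word problem by testing for the value $\iota(N)$.

**Lemma 7.** If a network tracks $F/N$, then with one more layer of width two and positive scalar transitions it tracks both $F/N'$ and $F/N''$.

*Proof.* **Step 1: encode $F/N'$.** Choose reals $\theta_a$ that are algebraically independent over the countable field generated by the values of $\iota$. Give edge $(g,a)$ the weight $1/(\theta_a-\iota(g))$. As rational functions of the $\theta_a$, these weights have distinct poles, so they are linearly independent over $\mathbb Q$.

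The weighted sum $\nu(w)$ of the flow is therefore an injective function on $F/N'$. Its increment $\Delta\nu$ on reading a letter is a tame function of that letter and the values of $\iota$ before and after it. So $\Delta\nu$ is available to the new layer.

**Step 2: encode $F/N''$.** Choose reals $\rho_a$ such that the numbers $\nu(g)+\rho_a$ are distinct for distinct edges $(g,a)$ of the Cayley graph of $F/N'$. This excludes only countably many values of each difference $\rho_a-\rho_{a'}$. Give these edges the weights $\exp(-\tau(\nu(g)+\rho_a))$.

A nontrivial finite integer combination of the weights is a nonzero analytic function of $\tau$, so it has countably many zeros. There are countably many such combinations. Choose $\tau\ne0$ outside all their zero sets. The weighted sum $\omega(w)$ of the flow is then an injective function on $F/N''$.

**Step 3: compute both in one layer.** Store $\zeta=e^{\tau\nu(w)}$ and $h=\zeta\,\omega(w)$, starting from $(1,0)$. With $\lambda=e^{\tau\Delta\nu}>0$, the updates are
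$$\zeta\leftarrow\lambda\zeta,\qquad h\leftarrow\lambda h+\begin{cases}\lambda e^{-\tau\rho_a}&\text{on the letter }a,\\-e^{-\tau\rho_a}&\text{on the letter }a^{-1}.\end{cases}$$
These have the form (1) with transition $\lambda I$. The value $\zeta$ tracks $F/N'$, and $h/\zeta$ tracks $F/N''$. ∎

A network with no layers tracks the trivial group $F/F$. By Lemma 7, $L$ layers track $F/F^{(2L-1)}$ and $F/F^{(2L)}$. This matches the lower bound and proves Theorem 5. ∎
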